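# Price Matching and the Law of One Price in Combinatorial Auctions with Bounded Packages

Claude

*Autonomous unpublished manuscript*

**Abstract.** Day and Lubin restore Walrasian equilibrium in combinatorial auctions by pricing valid cuts as artificial items. They single out *price-match equilibria* (PMEs), in which the seller could lose any one bidder without losing revenue. Since cuts may treat bidders individually, these prices look highly discriminatory. We show that price matching itself removes almost all of the discrimination in a large auction. With $J$ item types and bids on packages of at most $\Delta$ items, every PME has an anonymous list price. Nobody pays more than the list price, nobody prefers another bundle at its list price, and at most $(17\Delta)^J$ winners of any bundle pay less. As many as $\Delta^J-1$ exceptions can be unavoidable. It follows that, for fixed $J$ and $\Delta$ and arbitrary complementarities, every symmetric PME rule is strategy-proof in the large. This includes every symmetric bidder-optimal core-selecting auction. We then determine payments in two regimes. If each item has $9\Delta+5$ bidders within $\varepsilon$ of its margin on each side, all PME payments are within $7J\Delta\varepsilon$ of Vickrey payments. In large nondegenerate replica auctions, PMEs that treat identical bidders alike charge all but boundedly many bidders a linear price plus a minimal Gomory function, and the second term need not vanish.

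## 1. Introduction

A Walrasian price offers two things besides market clearing. Everyone faces the same terms, and in a large market nobody gains much by misstating her demand. In a combinatorial auction (CA), where bidders value packages of indivisible items, Walrasian prices often do not exist. Practical designs instead charge personalized payments chosen from the core, and appear to give up both benefits.

Day and Lubin (2025) recover the form of a Walrasian equilibrium by treating valid cuts of the winner determination problem as *artificial items*. These *artificial Walrasian equilibria* (AWEs) fill the core, so they include pay-as-bid. Day and Lubin therefore propose the refinement of *price-match equilibrium* (PME): if any one bidder left, the seller could collect the same revenue from the rest. PMEs always exist. They include the minimally artificial (MAP) prices of that paper, the minimum-revenue core (MRC) payments used in spectrum auctions, and every other bidder-optimal core outcome.

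Whether PMEs recover the substance of Walrasian pricing was left open. Artificial items have anonymous prices, but two bidders who want the same goods may have to buy different artificial items. Nor was any large-market incentive guarantee given. We answer both questions for auctions with $J$ item types in which every package bid on has at most $\Delta$ items. No form of substitutability is assumed.

**One price.** Given a PME, define the *list price* of a bundle as the extra revenue the seller could raise, at the equilibrium price quotes, from a spare copy of that bundle. Theorem 1 shows that all but $(17\Delta)^J$ winners of each bundle pay exactly its list price and would choose that bundle from the list. The rest receive discounts. The bound does not depend on the number of bidders, the supply, the bid amounts, or the cuts. It is tight up to the constant 17.

**Incentives.** Theorem 2 shows that every PME rule that ignores bidders' names is *strategy-proof in the large* in the sense of Azevedo and Budish (2019). With a finite set of possible bids and $I$ bidders drawn independently from a full-support distribution, the expected gain from misreporting is $O(I^{-1/2})$, uniformly in the supply. Pay-as-bid does not have this property, so price matching cannot be dropped.

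**Thick margins.** Suppose each item has $9\Delta+5$ bidders within $\varepsilon$ of its margin on each side. Theorem 3 shows that all PME payments are then within $7J\Delta\varepsilon$ of both linear prices and Vickrey-Clarke-Groves (VCG) payments. For independent, smoothly distributed bids and interior prices, the difference is $O(\log I/I)$ with high probability. If bids are capped and each item has at least $9\Delta+5$ copies, the seller can create such margins with reserve bids. Every Bayes-Nash equilibrium then has vanishing welfare loss per bidder.

**Replica auctions.** One might suspect that the first two results hold because PMEs always approach linear prices. They do not. Theorem 4 concerns large nondegenerate auctions with finitely many types, and PMEs that quote the same prices to bidders of the same type. It shows that all but boundedly many payments have the form

$$\text{linear price}\;+\;\text{minimal Gomory function of the bundle},$$

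and it gives MRC revenue exactly. In one example, the MRC payment for a single item cycles between 1 and $\Delta$ times its linear price as supply grows, however large the market.

## 2. Background and Related Literature

Treating cuts as artificial goods goes back to Gomory and Baumol (1960). Bikhchandani and Ostroy (2002) show that an equilibrium of a CA may need prices that are both nonlinear and personalized. Theorem 1 is consistent with their result, because our list price supports only the bidders' choices. The seller's choice is still supported by the personal quotes.

The price-match condition has two older relatives. One is the no-surplus condition of Ostroy (1980). The other appears in the characterization of menu-auction equilibria by Bernheim and Whinston (1986). Our list price is modeled on the formula of Gul and Stacchetti (1999), under which the lowest Walrasian price of a good with gross substitutes is the welfare gained from an extra copy. Replacing welfare by quoted revenue makes the formula work with complements.

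Bidder-optimal core payments were developed by Ausubel and Milgrom (2002), Day and Raghavan (2007), Day and Milgrom (2008), and Day and Cramton (2012). These rules minimize incentives to misreport among core-selecting rules, but that does not make the incentives small. Negative results are given by Abhishek and Hajek (2012) and Goeree and Lien (2016). Beck and Ott (2014) show that any individually rational outcome can arise in a full-information equilibrium. We know of no earlier large-market truthfulness theorem for these rules under general complementarities.

Large-market incentive results begin with Roberts and Postlewaite (1976). Azevedo and Budish (2019) prove that envy-free mechanisms are strategy-proof in the large, and that pay-as-bid auctions are not. Our passage from Theorem 1 to Theorem 2 adapts their argument to allow exceptions. Swinkels (2001), Cole and Tao (2016), and Feldman et al. (2016) obtain asymptotic efficiency for other auction formats from uncertainty about supply or participation. Nguyen (2026) treats thickness as a design choice in assignment without money.

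With nonconvex preferences, linear equilibria exist for a continuum of bidders (Azevedo et al. 2013). Milgrom and Watt (2022) obtain linear pricing and good large-market incentives in finite markets by giving up a little efficiency. PME rules are exactly efficient and core-selecting with respect to the bids.

We borrow three tools. Lemma 1 is the Steinitz-lemma proximity argument of Eisenbrand and Weismantel (2020), adapted to XOR bids. Theorem 3 uses the discrepancy theorem of Beck and Fiala (1981). Theorem 4 uses the group relaxation of Gomory (1965, 1969) and the minimal functions of Gomory and Johnson (1972).

## 3. Model Preliminaries

A seller has $c_j$ copies of each item type $j=1,\dots,J$. The bidders are $\mathcal I=\{1,\dots,I\}$. A *bundle* is a vector $a\in\mathbb Z^J_{\ge0}$, and $e_j$ is one copy of item $j$.

Bidder $i$ submits an XOR bid. It consists of a finite set $A_i$ of bundles containing $0$, and amounts $b_i(a)\ge0$ with $b_i(0)=0$. **Throughout, every bundle bid on has $\|a\|_1\le\Delta$**, where $\Delta\ge1$ is an integer. Utility is quasilinear. A truthful bidder has valuation $v_i(a)=\max\{b_i(a'):a'\in A_i,\ a'\le a\}$.

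Winning bids in examples are bold. Proofs not given in the text are in Appendix A.

### 3.1. Winner Determination

An *allocation* $y$ gives each bidder a bundle $y_i\in A_i$. It is *feasible* if $\sum_i y_i\le c$. Let $w(\mathcal C)$ be the largest total bid of a feasible allocation that serves only bidders in $\mathcal C$. A feasible allocation $a^*$ attaining $w(\mathcal I)$ is *efficient*. The linear relaxation of this problem is called WDP-LP.

Given payments $\rho$, write $u_i=b_i(a_i^*)-\rho_i$. The outcome $(a^*,\rho)$ is in the *core* if $u\ge0$ and

$$\sum_{i\in\mathcal I}\rho_i+\sum_{i\in\mathcal C}u_i\ \ge\ w(\mathcal C)\qquad\forall\,\mathcal C\subseteq\mathcal I. \tag{1}$$

Taking $\mathcal C=\mathcal I$ shows that $a^*$ is efficient. Taking $\mathcal C=\mathcal I\setminus i$ gives

$$\rho_i\ \ge\ \rho_i^{VCG}:=w(\mathcal I\setminus i)-\sum_{h\ne i}b_h(a_h^*)\ \ge\ 0. \tag{2}$$

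A core outcome is *bidder-optimal* if no single payment can be lowered within the core. It is *MRC* if it minimizes total payments over the core.

### 3.2. Payments, Prices, and Equilibrium

An *artificial item* is an inequality $\sum_i\alpha_i(y_i)\le\alpha_0$ that holds for every feasible $y$, with $\alpha_i\ge0$ and $\alpha_i(0)=0$. To take bundle $a$, bidder $i$ must also buy $\alpha_i(a)$ units of it. In an AWE, natural and artificial items have nonnegative prices, every bidder receives a most preferred bundle, and every item with a positive price sells out.

Let the *quote* $P_i(a)\ge0$ be the total cost of $a\in A_i$ to bidder $i$. Then $P_i(0)=0$ and $\rho_i=P_i(a_i^*)$, and an AWE satisfies:

- **(E1)** $a_i^*$ maximizes $b_i(a)-P_i(a)$ over $A_i$, for every $i$.
- **(E2)** $a^*$ maximizes $\sum_iP_i(y_i)$ over feasible allocations $y$.

Conversely, nonnegative quotes with $P_i(0)=0$ that satisfy (E1) and (E2) come from an AWE: put price 1 on the single cut $\sum_iP_i(y_i)\le\sum_i\rho_i$. We allow real coefficients, which can be scaled to integers when they are rational. Conditions (E1) and (E2) imply (1), so every AWE is in the core.

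**Definition 1 (Day and Lubin 2025).** An AWE is a *price-match equilibrium* if:

- **(E3)** For every $i$, some maximizer $y$ in (E2) has $y_i=0$ and $P_h(y_h)\le b_h(y_h)$ for all $h$.

We call such a $y$ a *match* for $i$. The next fact is essentially Theorems 1 and 2 of Day and Lubin, with the quotes of Bernheim and Whinston. We reprove it for completeness.

**Proposition 1.** *Every bidder-optimal core outcome is a PME with quotes $P_i(a)=\max\{b_i(a)-u_i,0\}$.*

A *PME rule* assigns to each bid profile a PME outcome, or a lottery over such outcomes. It is *symmetric* if relabeling the bidders relabels the lottery. Any rule becomes symmetric if the bidders are first labeled at random.

## 4. Price Matching and the Law of One Price

### 4.1. Motivation and Example

**Example 1.** There are $n\ge3$ copies of one item $A$, with bids

$$\boldsymbol{b_i(A)=12+i}\quad(i=1,\dots,n);\qquad b_{n+1}(2A)=12.$$

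The core asks that payments lie between zero and the bids, and that any two winners together pay at least 12. An AWE can therefore charge $n$ different amounts for the same item.

At a bidder-optimal outcome, one winner pays some $z\in[0,6]$ and all the others pay $12-z$. Given a spare copy, the seller could cancel the cheapest sale and serve bidder $n+1$, gaining $12-z$. So the common payment is her marginal revenue from a spare copy, and at most one winner pays less.

### 4.2. List Prices

Fix a PME. For a supply vector $c'$, let

$$R(c')=\max\Big\{\sum_iP_i(y_i):\ y_i\in A_i,\ \sum_iy_i\le c'\Big\}.$$

Only the natural items constrain this maximum.

**Definition 2.** The *list price* of a bundle $a$ is $F(a)=R(c+a)-R(c)$.

The function $F$ is nondecreasing, has $F(0)=0$, and is the same for all bidders. Put

$$\Gamma=(17\Delta)^J.$$

**Theorem 1 (Law of one price).** *Every PME has the following properties.*

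1. *$P_i(a)\le F(a)$ for all $i$ and $a\in A_i$. Hence $\rho_i\le F(a_i^*)$, and $u_i\ge v_i(a)-F(a)$ for every bundle $a$.*
2. *For each bundle $a$, all but at most $\Gamma$ of the bidders who receive $a$ pay exactly $F(a)$.*
3. *If more than $\Gamma$ bidders receive $a$, then $F(a+a')\le F(a)+F(a')$ for every bundle $a'$ with $\|a'\|_1\le\Delta$.*

*Conversely, for all $J$ and $\Delta$ there is an auction in which, at every core outcome, $\Delta^J$ winners of the same bundle pay pairwise different amounts.*

There are at most $(\Delta+1)^J$ bundles to bid on. So all but $(34\Delta^2)^J$ bidders get exactly what they would get by shopping from one posted price list, and the others do at least as well.

The proof needs the fact that a small increase in supply calls for only a bounded reallocation.

**Lemma 1.** *Assume (E2), and let $d$ be a bundle with $\|d\|_1\le2\Delta$. Then $R(c+d)$ is attained by an allocation that differs from $a^*$ for at most $\Gamma$ bidders.*

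*Proof of Theorem 1, parts 1–3.* Take a match for $i$, and give $i$ the bundle $a$ as well. The result fits in $c+a$ and earns $R(c)+P_i(a)$. Hence $F(a)\ge P_i(a)$. The rest of part 1 follows from (E1) and the monotonicity of $F$.

For part 2, let $y$ be given by Lemma 1 with $d=a$. All but at most $\Gamma$ of the bidders with $a_i^*=a$ also have $y_i=a$. Deleting such a bidder from $y$ leaves an allocation that fits in $c$. Hence $R(c)\ge R(c+a)-\rho_i$, that is, $\rho_i\ge F(a)$. Part 1 gives equality.

For part 3, apply Lemma 1 with $d=a+a'$. Some winner $i$ of $a$ is unchanged. Deleting her gives $R(c+a')\ge R(c+a+a')-\rho_i$, and $\rho_i\le F(a)$. ∎

## 5. Incentives in Large Auctions

Consider a bidder whose truthful bid is $t$ and whose largest value is $H$. Let $t'\neq t$ be another bid, naming $K'$ nonzero bundles. Her *gain* is her expected payoff from submitting $t'$ minus her expected payoff from submitting $t$.

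**Theorem 2.** *Fix any symmetric PME rule and any supply.*

1. *Suppose $N-1$ rivals independently submit $t$ or $t'$ with probability $1/2$ each, and all other bids are fixed arbitrarily. Then the gain is at most*
$$H\Big(\frac1{\sqrt N}+\frac{2K'\Gamma}{N}\Big).$$
2. *Suppose the rivals bid independently, and each rival submits each of $t$ and $t'$ with probability at least $\eta>0$. Then the gain is at most*
$$H\Big(\frac1{\sqrt{2\eta I}}+\frac{K'\Gamma}{\eta I}\Big).$$

*Conversely, there is an instance of part 1 with $N=\Delta^J$, $H=3$, and $K'=1$ in which the gain is at least $1-5e^{-N/8}$ under every symmetric core-selecting rule.*

Azevedo and Budish call a mechanism on a finite set of types *strategy-proof in the large* if, against i.i.d. reports from any full-support distribution, the largest gain from misreporting vanishes as the market grows. Part 2 gives exactly this.

**Corollary 1.** *Fix $J$ and any finite set of possible bids, and let supply vary arbitrarily with $I$. Every symmetric PME rule is strategy-proof in the large. In particular, so are the symmetric versions of MAP, MRC, and every other bidder-optimal core-selecting rule.*

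Theorem 2 covers only misreports that rivals might also submit. Under a thickness assumption, the next section covers all misreports, and does so ex post.

## 6. Comparison to Linear Prices and VCG

Fix an efficient allocation $a^*$, item prices $p\ge0$, and $\varepsilon\ge0$.

- Bidder $h$ can *release* item $j$ if $a_h^*-e_j\in A_h$ and $b_h(a_h^*)-b_h(a_h^*-e_j)\le p_j+\varepsilon$.
- Bidder $h$ can *absorb* item $j$ if $a_h^*+e_j\in A_h$ and $b_h(a_h^*+e_j)-b_h(a_h^*)\ge p_j-\varepsilon$.

**Definition 3.** The allocation $a^*$ is *$\varepsilon$-thick at $p$* if there are pairwise disjoint groups of $9\Delta+5$ bidders each, as follows. For every $j$, one group can release $j$. For every $j$ with $p_j>\varepsilon$, one group can absorb $j$.

The condition does not involve the quotes, and it restricts only $O(J\Delta)$ bidders.

**Theorem 3.** *If $a^*$ is $\varepsilon$-thick at $p$, then every PME with allocation $a^*$ satisfies*

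$$pa_i^*-\Delta\varepsilon\ \le\ \rho_i^{VCG}\ \le\ \rho_i\ \le\ pa_i^*+(4\Delta+2)J\varepsilon\qquad\forall i.$$

*If a PME rule selects $a^*$, a truthful bidder can gain at most $7J\Delta\varepsilon$ by changing her bid, even with full knowledge of the other bids.*

The natural argument would rebuild $a_i^*$ from released items and then apply the match for $i$. It fails because the match may already use every releasing bidder. Lemma 1 would repair this only for groups of exponential size. We instead split the match into two balanced halves, and complete each half with marginal bidders from the other.

Smoothly distributed bids are thick with high probability.

**Corollary 2.** *Fix $\kappa>0$, $\delta\in(0,1/2)$, and a set $A$ of nonzero bundles containing every $e_j$. Let the vectors $(b_i(a))_{a\in A}\in[0,1]^A$ be independent, each with density at least $\kappa$. There is a constant $C=C(A,\kappa,\delta)$ such that, for large $I$, the following holds with probability at least $1-1/I$. For every supply at which WDP-LP has optimal dual item prices in $[\delta,1-\delta]^J$, every PME has*

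$$\max_i\,(\rho_i-\rho_i^{VCG})\le C\,\frac{\log I}{I}.$$

Thickness also controls equilibrium play. Suppose $n$ strategic bidders have private valuations with an arbitrary joint distribution. Their bid amounts are capped at $H$, and their true valuations can be expressed by permitted bids.

An *$\varepsilon$-ladder* for item $j$ is a set of further bidders with fixed, truthful, positive bids for one copy of $j$. The lowest bid is at most $\varepsilon$, consecutive bids differ by at most $\varepsilon$, and the top $9\Delta+5$ bids exceed $H$.

**Corollary 3.** *Suppose every item has an $\varepsilon$-ladder and at least $9\Delta+5$ copies. Under any PME rule, every Bayes-Nash equilibrium has expected welfare within $126J\Delta^2\varepsilon n$ of the expected optimum.*

*If there are no such bidders, the seller can enter ladders herself as reserve bids. With the same supply condition and $\varepsilon=H/\lceil\sqrt n\rceil$, the strategic bidders' expected welfare in every equilibrium is within $O(J\Delta^2H\sqrt n)$ of their optimum.*

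## 7. The Cuts That Survive Replication

Now let there be a finite set $T$ of types, with $n_t$ bidders submitting the bid $(A_t,b_t)$. This is the replica setting of Debreu and Scarf (1963), and its margins need not become thick.

Let $x_{t,a}$ count the type-$t$ bidders who receive $a\in A_t$, and let $x_j$ count unsold copies of $j$. Winner determination becomes

$$\max\ \sum_{t,a}b_t(a)x_{t,a}\quad\text{s.t.}\quad\sum_{t,a}a\,x_{t,a}+\sum_je_jx_j=c,\qquad\sum_ax_{t,a}=n_t\ \ \forall t,\qquad x\ge0\text{ integer}. \tag{3}$$

Index all columns by $k$. Let $\mathbf B$ be an optimal basis of the relaxation, with dual solution $(p,s)$. The reduced costs are $r_{t,a}=s_t+pa-b_t(a)$ and $r_j=p_j$.

Gomory's group is the finite group $G=\mathbb Z^{J+|T|}/\mathbf B\mathbb Z^{J+|T|}$. Write $g_k$ for the class of column $k$, $f$ for the class of the right-hand side, and $[a]$ for the class of $(a,0)$. Put

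$$\gamma=\min\Big\{\sum_kr_kx_k:\ \sum_kx_kg_k=f,\ x\ge0\text{ integer}\Big\}.$$

**Definition 4.** The auction is *large and nondegenerate* if two conditions hold. First, $r_k>0$ for every nonbasic $k$. Second, whenever the nonbasic variables are nonnegative with sum at most $2|G|$, the equations in (3) make all basic variables positive.

Both conditions hold for all sufficiently large replicas of an instance whose relaxation is primal and dual nondegenerate, even after a bounded change in supply.

**Definition 5.** Let $\Pi$ be the polytope of functions $\pi:G\to\mathbb R_{\ge0}$ with $\pi(0)=0$ such that, for all $g,g'\in G$ and all $k$,

$$\pi(g+g')\le\pi(g)+\pi(g'),\qquad\pi(g)+\pi(f-g)=\gamma,\qquad\pi(g_k)\le r_k.$$

Up to the scale $\gamma$, the first two conditions are the Gomory-Johnson description of minimal valid functions. Call a PME *type-symmetric* if $P_i$ depends only on the type of $i$.

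**Theorem 4.** *In a large and nondegenerate auction:*

1. *For every type-symmetric PME there is a $\pi\in\Pi$ such that each type-$t$ bidder has payoff $s_t-\pi(g_{t,0})$. With fewer than $|G|$ exceptions, a bidder who receives $a$ pays*
$$pa+\pi(-[a]).$$
2. *For every $\pi\in\Pi$, some AWE has these payoffs.*
3. *MRC revenue equals $\;pc-\gamma+\min_{\pi\in\Pi}\sum_tn_t\,\pi(g_{t,0})$.*

Part 1 applies to the VCG-nearest rule of Day and Cramton (2012). That rule selects a unique payoff vector, so it gives equal payoffs to equal types, and Proposition 1 then supplies type-symmetric quotes.

If $f=0$, then $\Pi=\{0\}$ and payments are linear. Otherwise the surcharge can affect a constant fraction of the bidders.

**Example 2.** Let $\Delta\ge2$. There are $n$ small bidders with $\boldsymbol{b(A)=2\Delta}$, and $n$ large bidders who each bid $\Delta$ for $\Delta$ copies of $A$. Supply is $n+\Delta q+\ell$, where $0\le\ell<\Delta$ and both $q$ and $n-q$ are large. All small bidders and $q$ large bidders win.

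Here $p=1$, $G=\mathbb Z_\Delta$, $[A]=1$, $f=\ell$, and $\gamma=\ell$. Subadditivity gives $(\Delta-\ell)\pi(-1)\ge\pi(\ell)=\ell$. Equality holds for Gomory's mixed-integer function

$$\pi(g)=\min\Big\{g,\ \frac{\ell(\Delta-g)}{\Delta-\ell}\Big\},\qquad g=0,\dots,\Delta-1,$$

which lies in $\Pi$. So at the MRC outcome with equal payoffs for equal types, each small bidder pays $\Delta/(\Delta-\ell)$. Her VCG payment is $\Delta$ if $\ell=\Delta-1$, and $0$ otherwise. None of these amounts depends on $n$.

Type symmetry is needed in part 1. For $\Delta=2$ and $\ell=0$, it is also bidder-optimal for one small bidder to pay $0$ and the others $2$, although $\Pi=\{0\}$.

## 8. Conclusions and Future Directions

Artificial items alone permit every core outcome. Once prices must be matched, and packages are bounded:

1. All but a bounded number of bidders pay one anonymous list price.
2. Every symmetric payment rule is strategy-proof in the large.
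3. With thick margins, all PME rules nearly agree with VCG and with linear prices.
4. In large nondegenerate replicas, type-symmetric payments depart from linear prices by a minimal Gomory function.

The lower bounds show that the first two conclusions can require a market of size $\Delta^J$. For auctions with many item types, Theorem 3 is therefore the more useful guarantee. We do not know whether its factor $J$ is necessary. It also remains to find the exact order of the total number of discounted bidders, and to decide whether an iterative auction can discover the list price while giving personal quotes to few bidders.

## Appendix A. Proofs of Theorems

We use two published results.

**Steinitz lemma** (Grinberg and Sevast'yanov 1980). In any norm on $\mathbb R^J$, finitely many vectors of norm at most $\theta$ with sum zero can be ordered so that every partial sum has norm at most $J\theta$.

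**Beck-Fiala theorem** (Beck and Fiala 1981). Finitely many real vectors of $\ell_1$-norm at most $\theta$ can be split into two parts whose sums differ by at most $2\theta$ in every coordinate.

We also use one device twice. Given two vectors $\sigma,\sigma'\ge0$ of unsold items, write $\sigma'-\sigma$ as a sum of *slack steps*: for each $j$, take $|\sigma'_j-\sigma_j|$ copies of $e_j$ or of $-e_j$, according to the sign. If $\tau$ is the sum of any subcollection of the steps, then $\sigma+\tau\ge0$ and $\sigma'-\tau\ge0$.

### A.1. Proposition 1

By (2), $\rho_i\ge0$, so $P_i(a_i^*)=\rho_i$. Condition (E1) holds because $b_i-P_i\le u_i$.

For feasible $y$, let $\mathcal C=\{i:P_i(y_i)>0\}$. Then $\sum_iP_i(y_i)\le w(\mathcal C)-\sum_{\mathcal C}u_i\le\sum_i\rho_i$ by (1). This is (E2).

Lowering $\rho_i$ affects only the constraints (1) with $i\notin\mathcal C$, so one of them is tight. An allocation attaining that $w(\mathcal C)$ omits $i$ and earns at least $w(\mathcal C)-\sum_{\mathcal C}u_h=\sum_h\rho_h$. Since $P\le b$, it is a match for $i$. ∎

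### A.2. Lemma 1

Among allocations attaining $R(c+d)$, choose $y$ to differ from $a^*$ for as few bidders as possible. Let $\sigma=c-\sum a_i^*$ and $\sigma'=c+d-\sum y_i$.

List the nonzero vectors $y_i-a_i^*$, the slack steps of $\sigma'-\sigma$, and the vector $-d$. These vectors, say $L$ in number, sum to zero and have $\ell_1$-norm at most $2\Delta$. Order them by the Steinitz lemma. The partial sums of lengths $0,\dots,L-1$ are integer points of $\ell_1$-norm at most $2J\Delta$. The number of such points is at most

$$2^J\binom{2J\Delta+J}{J}\le\big(2e(2\Delta+1)\big)^J\le\Gamma.$$

Suppose $L>\Gamma$. Then two of these partial sums coincide, so the list splits into two nonempty parts with sum zero. Take the part that omits $-d$. Let $S$ be its set of bidders and $\tau$ the sum of its slack steps. Slack steps cannot cancel one another, so $S\neq\emptyset$.

Switching the bidders in $S$ from $a^*$ to $y$ leaves $\sigma+\tau\ge0$ of the supply $c$ unsold. By (E2),

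$$\sum_{i\in S}\big(P_i(y_i)-P_i(a_i^*)\big)\le0.$$

Now start from $y$ and switch the bidders in $S$ back to $a^*$. This leaves $\sigma'-\tau\ge0$ of the supply $c+d$ unsold and loses no revenue, which contradicts the choice of $y$. Hence $L\le\Gamma$. ∎

### A.3. The Lower Bound in Theorem 1

Let $c_j=\Delta^j$ and $N=\Delta^J$. There are three kinds of bidders.

- A *challenger* bids $\beta_0$ for $\Delta e_1$.
- For each $1\le j<J$, there are $\Delta^j$ *relays*. Each bids $Q>\beta_0$ for either $e_j$ or $\Delta e_{j+1}$.
- There are $N$ *locals*, who bid $\beta_1,\dots,\beta_N>0$ for $e_J$.

Let $W$ be $Q$ times the number of relays, and let $\Sigma=\beta_1+\dots+\beta_N$. Serving all relays and locals is feasible and yields $W+\Sigma$. An allocation that omits a relay yields at most $W-Q+\Sigma+\beta_0<W+\Sigma$.

Suppose the challenger and all relays are served. The challenger exhausts item 1, the relays with $j=1$ must then exhaust item 2, and so on. No local is served, and the total is $W+\beta_0$.

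Thus $w(\mathcal I)=W+\max\{\Sigma,\beta_0\}$, and all locals win if $\Sigma>\beta_0$. Constraint (1) for the challenger and the relays gives

$$\sum_{i\text{ local}}u_i\le(\Sigma-\beta_0)^+. \tag{4}$$

Take $\beta_i=i$ for $i\ge1$, and $\beta_0=\Sigma-\frac12$. Then local $i$ receives $e_J$ and pays an amount in $[i-\frac12,i]$. ∎

### A.4. Theorem 2

*Part 1.* Let $v$ be the valuation expressed by $t$. Let $U$ and $U'$ be the bidder's expected payoffs from $t$ and $t'$. Consider the experiment in which she also chooses between them by a fair coin. Among the $N$ randomizing bidders, let $S$ be those who submit $t$ and $S'$ those who submit $t'$. By symmetry,

$$\mathbb E\sum_{h\in S}\big(v(a_h^*)-\rho_h\big)=\frac N2U,\qquad\mathbb E\sum_{h\in S'}\big(v(a_h^*)-\rho_h\big)=\frac N2U'.$$

Fix a realized PME and let $V=\max_a(v(a)-F(a))$, which lies in $[0,H]$. By part 1 of Theorem 1, each term of the first sum is at least $V$. By part 2, each term of the second sum is at most $V$, with at most $K'\Gamma$ exceptions. The exceptional terms are at most $H$.

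So the second sum exceeds the first by at most $H(|S'|-|S|)^++HK'\Gamma$. The variable $|S'|-|S|$ is a sum of $N$ independent signs, so its positive part has mean at most $\sqrt N/2$. Taking expectations and dividing by $N/2$ proves part 1.

*Part 2.* Generate the rivals' bids in two stages. Mark each rival independently with probability $2\eta$. A marked rival submits $t$ or $t'$ by a fair coin, and an unmarked rival draws from the remainder of her distribution.

Conditional on the marks and the unmarked bids, part 1 applies, with $N-1$ distributed as $\mathrm{Bin}(I-1,2\eta)$. We have

$$\mathbb E\frac1N=\frac{1-(1-2\eta)^I}{2\eta I}\le\frac1{2\eta I},$$

and Jensen's inequality gives $\mathbb E N^{-1/2}\le(2\eta I)^{-1/2}$.

*Lower bound.* Use the auction of A.3 with $\beta_0=3N/2$. The locals are the randomizing bidders, with $t$ a bid of 3 and $t'$ a bid of 1. Then $\mathbb E\Sigma=2N$, and Hoeffding's inequality gives $q:=\Pr(\Sigma\le\beta_0)\le e^{-N/8}$.

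Since $\Sigma\ge N$, inequality (4) gives $\frac N2U\le\mathbb E(\Sigma-\beta_0)^+\le\frac N2(1+q)$. A local who bids 1 wins with probability at least $1-2q$ and pays at most 1, so $U'\ge2(1-2q)$. Hence $U'-U\ge1-5q$. ∎

### A.5. Theorem 3

*Lower bound.* Remove $i$. Give each of her copies of item $j$ to a different absorbing bidder, or leave it unsold if $p_j\le\varepsilon$. Each copy adds at least $p_j-\varepsilon$ to the others' total bid. So $\rho_i^{VCG}\ge pa_i^*-\Delta\varepsilon$. The middle inequality is (2).

*Upper bound.* Let $y$ be a match for $i$. Let $\sigma$ and $\sigma'$ be the unsold vectors of $a^*$ and $y$. For $h\ne i$, put $z_h=y_h-a_h^*$ and $\phi_h=P_h(y_h)-P_h(a_h^*)$. Then

$$\sum_{h\ne i}\phi_h=\rho_i,\qquad\sum_{h\ne i}z_h+(\sigma'-\sigma)=a_i^*.$$

Consider all the vectors $z_h$, including those equal to zero, together with the slack steps. Append one coordinate for each group in Definition 3. It equals 1 for members of that group and 0 otherwise. The extended vectors have $\ell_1$-norm at most $\theta=2\Delta+1$.

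Split them into parts $S_1,S_2$ by the Beck-Fiala theorem. Let $d^1,d^2\in\mathbb Z^J$ be the sums of the original coordinates over the two parts. Then $d^1+d^2=a_i^*$ and $|d_j^1-d_j^2|\le2\theta$, so

$$|d_j^1|+|d_j^2|\le2\theta,\qquad|d_j^1|,\,|d_j^2|\le\theta+\Delta/2.$$

Each group has at least $9\Delta+4$ members other than $i$. So each part contains at least $(9\Delta+4)/2-\theta=\theta+\Delta/2$ members of each group.

Start from $a^*$ and switch the bidders of $S_1$ to $y$. Then adjust each item $j$ as follows.

- If $d_j^1>0$, have $d_j^1$ releasing bidders in $S_2$ each give up one copy.
- If $d_j^1<0$ and $p_j>\varepsilon$, have $|d_j^1|$ absorbing bidders in $S_2$ each take one copy.
- Otherwise, do nothing.

There are enough such bidders, and nobody is changed twice. The unsold vector is at least $\sigma+\tau\ge0$, where $\tau$ is the sum of the slack steps in $S_1$. So the new allocation is feasible.

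By (E1), $P_h(a)-P_h(a_h^*)\ge b_h(a)-b_h(a_h^*)$ for every $a\in A_h$. Hence, in all three cases, the adjustment of item $j$ changes quoted revenue by at least $-p_jd_j^1-\varepsilon|d_j^1|$. By (E2), the total change in revenue is at most zero, so

$$\sum_{h\in S_1}\phi_h\le pd^1+\varepsilon\|d^1\|_1.$$

The same argument applies to $S_2$. Adding the two inequalities gives $\rho_i\le pa_i^*+2\theta J\varepsilon$.

*Incentives.* Suppose a truthful bidder $i$ changes her bid and the allocation becomes $y$. By (2) at the new profile, her payoff is at most

$$v_i(y_i)+\sum_{h\ne i}b_h(y_h)-w(\mathcal I\setminus i)\ \le\ w(\mathcal I)-w(\mathcal I\setminus i)\ =\ u_i+\rho_i-\rho_i^{VCG},$$

where $w$ refers to the original bids. Finally, $\Delta\varepsilon+(4\Delta+2)J\varepsilon\le7J\Delta\varepsilon$. ∎

### A.6. Corollary 2

Call a bidder a *$j$-specialist* if her bid on $e_j$ exceeds $\delta/2$ and all her other bids are below $\delta/2$. Let $\varepsilon_0=C_0\log I/I$, and lay consecutive cells of length $\varepsilon_0/3$ along $(\delta/2,1)$. A bidder is a $j$-specialist with $b(e_j)$ in a given cell with probability at least $\kappa(\delta/2)^{|A|-1}\varepsilon_0/3$.

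For large $C_0$ and $I$, Chernoff and union bounds show that the following event has probability at least $1-1/I$. For every $j$, every subinterval of $(\delta/2,1)$ of length $\varepsilon_0$ contains the bids of at least $2J\Delta+9\Delta+5$ $j$-specialists. Assume this event. Put $\varepsilon_1=2J\Delta\varepsilon_0$, and take $I$ large enough that $\varepsilon_0+\varepsilon_1<\delta/2$.

Let $p\in[\delta,1-\delta]^J$ be optimal dual prices. Put $s_h=\max_{a\in A_h}(b_h(a)-pa)$ and $r_h(a)=s_h-b_h(a)+pa\ge0$. A feasible allocation $y$ falls short of the WDP-LP optimum by exactly

$$\sum_hr_h(y_h)+p\Big(c-\sum_hy_h\Big).$$

A $j$-specialist has $r_h(a)>\delta/2$ for all $a\notin\{0,e_j\}$.

A basic optimal solution of WDP-LP has at most $J$ fractional bidders. By complementary slackness, it exhausts the supply and uses only bundles with $r_h=0$. Give each fractional bidder one bundle from her support. The resulting excess demand is an integer vector of $\ell_1$-norm at most $2J\Delta$.

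At this point, $j$-specialists bidding in $(p_j,p_j+\varepsilon_0)$ hold $e_j$, and those bidding in $(p_j-\varepsilon_0,p_j)$ hold nothing. Switching some of them makes the excess demand zero, at a cost of at most $\varepsilon_0$ per copy. So the integrality gap is at most $\varepsilon_1$, and every efficient allocation has $r_h(a_h^*)\le\varepsilon_1$ for all $h$.

Consequently, $j$-specialists bidding in $(p_j+\varepsilon_1,\,p_j+\varepsilon_1+\varepsilon_0)$ receive $e_j$. Those bidding in $(p_j-\varepsilon_1-\varepsilon_0,\,p_j-\varepsilon_1)$ receive nothing. These groups are disjoint, so every efficient allocation is $(\varepsilon_0+\varepsilon_1)$-thick at $p$. Apply Theorem 3. ∎

### A.7. Corollary 3

Let $\varepsilon'=(9\Delta+5)\varepsilon$. Fix any strategic bids and any PME outcome $(a^*,\rho)$.

At least $9\Delta+5$ members of each ladder win. Otherwise a ladder bid above $H$ loses while a copy of its item is unsold or held by a strategic bidder, which is inefficient. Within a ladder, every winning bid is at least every losing bid.

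Let $p_j$ be the highest losing bid in ladder $j$, or $0$ if none loses. The lowest $9\Delta+5$ winners bid at most $p_j+\varepsilon'$. Either there are $9\Delta+5$ losers bidding at least $p_j-\varepsilon'$, or $p_j\le\varepsilon'$. So the ladders alone make $a^*$ $\varepsilon'$-thick at $p$. In addition, every ladder bidder receives a preferred bundle at $p$, and every item with an unsold copy has $p_j=0$.

Fix a strategic bidder $i$, and put $W=\sum_{h\ne i}b_h(a_h^*)$. By (2), $w(\mathcal I\setminus i)\le W+\rho_i$. Using the ladders, we can replace $a_i^*$ by any bundle $a$ with $\|a\|_1\le\Delta$, while leaving the others a total bid of at least $W+p(a_i^*-a)-2\Delta\varepsilon'$.

If $i$ switched to her truthful bid, her VCG payoff would therefore be at least

$$\max_a\big(v_i(a)-pa\big)+pa_i^*-\rho_i-2\Delta\varepsilon'.$$

The outcome at that profile is also $\varepsilon'$-thick. By Theorem 3, her actual payoff would be at most $7J\Delta\varepsilon'$ below her VCG payoff. In equilibrium this deviation is unprofitable, so

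$$\mathbb E\big[v_i(a_i^*)-pa_i^*\big]\ \ge\ \mathbb E\max_a\big(v_i(a)-pa\big)-9J\Delta\varepsilon'.$$

The same holds for ladder bidders with no error term. Sum over all bidders, and add the identity $\mathbb E\,p\sum_ha_h^*=\mathbb E\,pc$. By weak duality, $pc+\sum_h\max_a(v_h(a)-pa)$ is at least the optimal welfare. The expected loss is thus at most $9J\Delta\varepsilon'n\le126J\Delta^2\varepsilon n$.

For the second statement, use reserve bids $\varepsilon,2\varepsilon,\dots,L\varepsilon$ on each item, with $L=\lceil\sqrt n\rceil+9\Delta+5$. Adding them cannot lower the optimum. Leaving them out of realized welfare costs at most $JL^2\varepsilon$. Both this and $126J\Delta^2\varepsilon n$ are $O(J\Delta^2H\sqrt n)$. ∎

### A.8. Theorem 4

*Preliminaries.* Basic columns have $g_k=0$ and $r_k=0$. Every feasible $x$ in (3) satisfies $\sum x_kg_k=f$ and has value $pc+\sum n_ts_t-\sum r_kx_k$. Conversely, take nonnegative integer values of the nonbasic variables with $\sum x_kg_k=f$ and total at most $2|G|$. By Definition 4, they extend to a feasible $x$ whose basic variables are all positive.

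Any $|G|$ elements of $G$, with repetition allowed, contain a nonempty subcollection with sum zero. So, for any nonnegative costs, each element has a cheapest representation with fewer than $|G|$ terms. If the nonbasic costs are positive, every cheapest representation has fewer than $|G|$ nonbasic terms.

It follows that $w(\mathcal I)=pc+\sum n_ts_t-\gamma$. It also follows that every optimal $x^*$ has $\sum r_kx_k^*=\gamma$, has nonbasic total below $|G|$, and has all basic variables positive.

**Claim** (after Gomory and Johnson 1972). *Let $\pi_0\ge0$ be subadditive, with $\pi_0(0)=0$ and $\pi_0(f)=\gamma$. Then some subadditive $\pi$ with $0\le\pi\le\pi_0$ satisfies $\pi(g)+\pi(f-g)=\gamma$ for all $g$.*

To prove it, minimize $\sum_g\pi(g)$ over subadditive $\pi$ with $0\le\pi\le\pi_0$ and $\pi(f)=\gamma$. Subadditivity gives $\pi(g)+\pi(f-g)\ge\gamma$. Suppose this is strict at $\bar g$, where we may assume $\pi(\bar g)>0$. For $0<\epsilon<\pi(\bar g)$, define

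$$\pi'(g)=\min_{m\in\mathbb Z_{\ge0}}\big\{\pi(g-m\bar g)+m(\pi(\bar g)-\epsilon)\big\}.$$

The minimum is attained with $m<|G|$. The function $\pi'$ is nonnegative and subadditive, is at most $\pi$, and is strictly smaller at $\bar g$. For $m\ge1$,

$$\pi(f-m\bar g)+m\pi(\bar g)\ge\pi(f-\bar g)+\pi(\bar g)>\gamma.$$

So $\pi'(f)=\gamma$ for small $\epsilon$, a contradiction. This proves the claim.

*Part 1.* Let $x^*$ describe the PME allocation, and let $u_t$ be the common payoff of type $t$. Define

$$r'_{t,a}=s_t-u_t+pa-P_t(a),\qquad r'_j=p_j.$$

By (E1), $r'_k\le r_k$, with equality when $x_k^*>0$. Hence $r'$ vanishes on basic columns, and $\sum r'_kx_k^*=\gamma$.

The quoted revenue of a feasible $x$ is $pc+\sum n_t(s_t-u_t)-\sum r'_kx_k$. So (E2) says that $\sum r'_kx_k\ge\gamma$ for every feasible $x$. Adding $|G|$ to one nonbasic variable of $x^*$, and adjusting the basic variables, gives a feasible solution. Therefore $r'\ge0$.

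The columns of (3) include all unit vectors, so their classes generate $G$. Let $\pi_0(g)$ be the cheapest $r'$-cost of writing $g$ as a sum of these classes. Then $\pi_0$ is nonnegative and subadditive, with $\pi_0(0)=0$ and $\pi_0(g_k)\le r'_k\le r_k$. A cheapest representation of $f$ with fewer than $|G|$ terms extends to a feasible solution, so $\pi_0(f)=\gamma$. The claim now gives a $\pi\in\Pi$ with $\pi\le\pi_0$.

By (E3), for each $t$ there is a feasible $x$ with $x_{t,0}\ge1$ and $\sum r'_kx_k=\gamma$. Thus

$$\gamma\ \ge\ r'_{t,0}+\pi_0(f-g_{t,0})\ \ge\ \pi(g_{t,0})+\pi(f-g_{t,0})\ =\ \gamma.$$

The second inequality holds term by term, so $\pi(g_{t,0})=r'_{t,0}=s_t-u_t$.

Fewer than $|G|$ bidders use nonbasic columns. For a basic column $(t,a)$, we have $g_{t,0}=-[a]$ and $b_t(a)=s_t+pa$. The payment is then $b_t(a)-u_t=pa+\pi(-[a])$.

*Part 2.* Given $\pi\in\Pi$ and an optimal $x^*$, quote

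$$P_t(a)=pa+\pi(g_{t,0})-\pi(g_{t,a}).$$

Then $P_t(0)=0$. Also $P_t\ge0$, because $g_{t,a}=g_{t,0}+\sum_ja_jg_j$ and $\pi(g_j)\le p_j$.

Every feasible $x$ has $\sum\pi(g_k)x_k\ge\pi(f)=\gamma$. Since $\sum r_kx_k^*=\gamma$, we get $\pi(g_k)=r_k$ whenever $x_k^*>0$. Now

$$b_t(a)-P_t(a)=s_t-\pi(g_{t,0})-\big(r_{t,a}-\pi(g_{t,a})\big),$$

which gives (E1) and the stated payoffs. The quoted revenue of a feasible $x$ is at most

$$pc+\sum_tn_t\pi(g_{t,0})-\sum_k\pi(g_k)x_k\ \le\ pc+\sum_tn_t\pi(g_{t,0})-\gamma,$$

with equality throughout at $x^*$. This is (E2).

*Part 3.* By part 2, each $\pi\in\Pi$ gives a core outcome with revenue $pc-\gamma+\sum n_t\pi(g_{t,0})$.

The set of core payoff vectors is convex and invariant under permuting bidders of the same type. So some MRC outcome gives equal payoffs to equal types. By Proposition 1 it is a type-symmetric PME. By part 1, its revenue $w(\mathcal I)-\sum n_tu_t$ has the displayed form for some $\pi\in\Pi$. ∎
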